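# Solving Transition Independent Decentralized MDPs: Matching Time Bounds for Two Agents under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition independent decentralized MDPs describe agents that interact only through a list of joint reward constraints. They are known to be NP-complete and can be solved by the coverage set algorithm, but neither fact says how the time required depends on the number of constraints and the horizon. For finite-horizon problems with two agents, we determine this dependence up to a polynomial factor of fixed degree, assuming the Strong Exponential Time Hypothesis (SETH).

Suppose there are $k$ constraints, and one agent has horizon $T$ and at most $W$ state-action pairs per step. We find an optimal joint policy in time $(1+W)^{k(T-1)}$ times a fixed polynomial in the input length $N$. For fixed $k$ and $T$ with $k(T-1)\ge3$, SETH rules out time $N^{k(T-1)-\delta}$ for every $\delta>0$, already when the other agent has horizon $T+1$. It also makes the exponent in $\varepsilon^{-k/2}$ optimal for solutions whose error is $\varepsilon$ times the total magnitude of the joint rewards. With no hypothesis, we prove NP-completeness for two agents, one constraint, two states per step and two actions.

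## 1. Introduction

Decentralized Markov decision processes are a standard model for teams whose members act on different information. Solving them is NEXP-complete even for two agents (Bernstein, Givan, Immerman, & Zilberstein, 2002), so much subsequent work has looked for structure that makes planning cheaper.

Becker, Zilberstein, Lesser, and Goldman (2004) studied agents with independent transitions and observations, coupled by $k$ joint reward constraints. They proved that the problem is NP-complete (their Theorem 1) and that their coverage set algorithm solves it optimally (their Theorem 4). The algorithm is intended for small $k$. It builds a set $OCS$ of best responses for one agent and examines $O(|OCS|^{k+1})$ intersection points. The hardness proof, however, uses one constraint for every pair of local decisions. Neither result tells us whether problems with few constraints can be solved in polynomial time.

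Petrik and Zilberstein (2009) recast the two-agent problem as a bilinear program and obtained large practical speedups. Their a priori bound for error $\varepsilon$ grows as $\varepsilon^{-k}$. Dibangoye, Amato, Doniec, and Charpillet (2013) developed algorithms with error bounds for the same independence assumptions. In multi-objective optimization, Bökler and Mutzel (2015) enumerate best responses in time polynomial in their number, with a degree that grows with $k$. That number can be superpolynomial for MDPs (Etessami, Kwiatkowska, Vardi, & Yannakakis, 2008). A large coverage set does not imply hardness, though, since a planner need not construct it.

The closest hardness results concern other problems. Quadratic programming is NP-hard with one negative eigenvalue (Pardalos & Vavasis, 1991), as is minimizing a product of two linear functions (Matsui, 1996). There, both factors depend on a point of one common polytope. Our agents choose independently, and each is confined to the policies of an MDP. Independent choices from cubes give a polynomial problem at every fixed rank (Punnen, Sripratak, & Karapetyan, 2015). Froese, Grillo, Hertrich, and Stargalla (2025) proved that the input dimension must appear in the exponent for several problems on zonotopes and neural networks, under the Exponential Time Hypothesis. We seek the value of the exponent for planning, including its dependence on the horizon.

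Our main contribution is a set of lower bounds built on a two-state MDP whose value is minus the square of an event probability. This gadget is related to Yarotsky's (2017) approximation of the square function by deep networks. Packing Boolean variables into a few large digits is a standard device in reductions from SETH (Pătraşcu & Williams, 2010). The matching algorithms adapt known geometry: region counting for deep networks (Raghu et al., 2017; Montúfar, Ren, & Zhang, 2022) and the approximation method of Vavasis (1992).

### 1.1 Problem Description

Consider two rovers that work separately and share one scientific objective. Each affects the other through a single number, the probability that it completes its part. This seems to be a very weak interaction. However, every step of a stochastic plan can set another digit of that probability, and the shared reward can force the rovers to agree on all the digits. With $k$ shared objectives and $T$ steps, they may have to agree on about $kT$ digits.

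For finite-horizon problems of length $N$, we prove the following.

1. The problem is NP-complete with two agents, one constraint, two states per step and two actions (Theorem 1).
2. Two-agent problems can be solved in time $(1+W)^{k(T-1)}\operatorname{poly}(N)$ and polynomial space, where $W$ and $T$ are the width and horizon of either agent (Theorem 3).
3. Under SETH, the exponent cannot be brought below $k(T-1)$, for fixed $k,T$ with $k(T-1)\ge3$ and a second agent of horizon $T+1$ (Theorem 2).
4. When each constraint involves two agents, additive error $\varepsilon$ relative to the total magnitude of the joint rewards takes time of order $\varepsilon^{-k/2}$, up to polynomial factors. Under SETH this exponent is optimal for every fixed $k$ (Theorem 5).

Section 2 defines the model and proves the lower bounds for exact solutions. Section 3 gives the algorithm and extends it to $n$ agents. Section 4 treats approximation.

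## 2. Formal Problem Description

We use the model of Becker et al. (2004), with a finite horizon and with time included in the local state.

**Definition 1** *A **local MDP** with **horizon** $T$ has disjoint layers of states $S^0,\dots,S^T$, where $S^0$ contains only the initial state. Each state in $S^t$, $t<T$, has a nonempty set of actions, and each action has a distribution over $S^{t+1}$. Each transition $(s,a,s')$ has a reward. The **width** is the largest number of state-action pairs in a layer.*

A policy $\pi$ assigns an action to each non-final state, and $V(\pi)$ is its expected total reward. An *event* is a set of transitions. It is *proper* if no history contains two of them. Agents may have different horizons; one that finishes early remains idle.

### 2.1 Joint Reward Structure

**Definition 2** *A **problem** consists of $n$ local MDPs and $k$ constraints. Constraint $l$ specifies a set $G_l$ of at least two agents, a proper event $E_l^i$ for each $i\in G_l$, and a reward $c_l$. Let $p_{il}(\pi_i)$ be the probability of $E_l^i$. The **global value** is*

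$$GV(\pi_1,\dots,\pi_n)=\sum_{i=1}^nV_i(\pi_i)+\sum_{l=1}^kc_l\prod_{i\in G_l}p_{il}(\pi_i),$$

*and $OPT$ is its maximum.*

This is the objective of Becker et al. (2004, Definitions 13 and 14). It is the expected total reward when the agents' histories are independent, as they are when time is the only shared feature. All data are rational and listed explicitly, and $N$ is the length of the input. To *decide* a problem is to determine whether $OPT$ reaches a given threshold.

**Definition 3** *Given a vector $\lambda$, the **augmented MDP** of agent $i$ adds $\lambda_l$ to the reward of every transition in $E_l^i$.*

Because events are proper, a policy has value $V_i(\pi_i)+\sum_l\lambda_lp_{il}(\pi_i)$ in the augmented MDP. If the other policies are fixed and $\lambda_l=c_l\prod_{j\in G_l\setminus\{i\}}p_{jl}$, this differs from $GV$ by a constant. Solving the augmented MDP therefore gives a best response.

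### 2.2 Expressiveness of a Single Event

The following MDP lets an agent write a number into the probability of an event, one digit per step.

**Definition 4** *Let $B$ be an integer. Let $D_1,\dots,D_L$ be nonempty finite sets of rationals in $[1,B-2]$, such that distinct members of any one set differ by at least 3. The **digit chain** has initial state $(L,0)$ and further states $(j,\sigma)$ for $0\le j<L$ and $\sigma\in\{0,1\}$.*

*In state $(j,\sigma)$ with $j\ge1$, the agent chooses a digit $d\in D_j$. Writing $\alpha=(d+\sigma)/B$, it receives reward*

$$\alpha(1-\alpha)B^{-2(j-1)}$$

*and moves to $(j-1,1)$ with probability $\alpha$, and otherwise to $(j-1,0)$. Entering $(0,1)$ is the **event** of the chain and carries an additional reward of $-1$.*

A policy is *aligned* if it chooses the same digit in both states of every level $1\le j<L$.

**Lemma 1** *Let a policy for a digit chain have event probability $m$ and value $v$, and define its **slack** as $\Delta=-m^2-v$. If the policy is aligned and uses digits $d_1,\dots,d_L$, then $m=\sum_jd_jB^{-j}$ and $\Delta=0$. Otherwise $\Delta\ge B^{-2L}$.*

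**Proof.** Let $d_{j,\sigma}$ be the digit chosen at $(j,\sigma)$, and let $m_{j,\sigma}$, $v_{j,\sigma}$ and $\Delta_{j,\sigma}$ be the three quantities measured from that state. We treat the final reward as a terminal value, so $m_{0,\sigma}=\sigma$, $v_{0,\sigma}=-\sigma$ and $\Delta_{0,\sigma}=0$.

For $j<L$, put $g_j=m_{j,1}-m_{j,0}$. Then $g_0=1$, and

$$m_{j,\sigma}=m_{j-1,0}+\frac{d_{j,\sigma}+\sigma}{B}\,g_{j-1},\qquad g_j=\frac{d_{j,1}-d_{j,0}+1}{B}\,g_{j-1}. \tag{1}$$

The last numerator equals 1 if the two digits agree, and otherwise has absolute value at least 2. Hence $|g_j|\ge B^{-j}$ always, and $|g_j|\ge2B^{-j}$ if the digits at level $j$ differ.

Applying the identity

$$(\alpha x+(1-\alpha)y)^2=\alpha x^2+(1-\alpha)y^2-\alpha(1-\alpha)(x-y)^2$$

to the two successors of $(j,\sigma)$ gives

$$\Delta_{j,\sigma}=\alpha\Delta_{j-1,1}+(1-\alpha)\Delta_{j-1,0}+\alpha(1-\alpha)\bigl(g_{j-1}^2-B^{-2(j-1)}\bigr). \tag{2}$$

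By induction, all slacks are nonnegative.

For an aligned policy, $g_j=B^{-j}$ for every $j<L$. Equation 1 then gives the formula for $m$, and Equation 2 gives $\Delta=0$.

Suppose instead that the digits differ at a level $j<L$. Every action has $\alpha\in[1/B,1-1/B]$, so $\alpha(1-\alpha)\ge1/(2B)$. Every state at level $j+1$ therefore has slack at least $3B^{-2j}/(2B)\ge B^{-2L}$. By Equation 2, this lower bound passes to all higher levels. □

If two agents run chains and receive a joint reward of 2 when both events occur, their global value is

$$v+v'+2mm'=-\Delta-\Delta'-(m-m')^2. \tag{3}$$

This is never positive. It is zero exactly when both policies are aligned and write the same number.

### 2.3 Complexity Analysis

**Theorem 1** *Deciding a problem is NP-complete even with two agents, one constraint, at most two states per layer and two actions per state.*

**Proof.** A joint policy can be evaluated in polynomial time, so the problem is in NP.

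For hardness we reduce from Subset Sum (Karp, 1972). The input consists of positive integers $w_1,\dots,w_L$ and a target $0\le K\le\sum_jw_j$. Let $Z=1+\sum_jw_j$. Each agent runs a chain with $B=10$.

- Agent 1 has $D_j=\{1,\;4+10^{j-L}w_j/Z\}$ for every $j$.
- Agent 2 has $D_j=\{1,4\}$ for $j<L$, and $D_L=\{1+K/Z,\;4+K/Z\}$.

These sets satisfy Definition 4, and all numbers have polynomial length. The single constraint pays 2 if both events occur.

Aligned policies correspond to vectors $a,a'\in\{0,1\}^L$ that indicate where the larger digit is used. Put $I(a)=\sum_j(1+3a_j)10^{L-j}$. By Lemma 1,

$$10^Lm=I(a)+\frac{\sum_ja_jw_j}{Z},\qquad 10^Lm'=I(a')+\frac KZ.$$

The map $I$ is injective and integer-valued, and both fractions lie in $[0,1)$. Thus $m=m'$ exactly when $a=a'$ and $\sum_ja_jw_j=K$. By Equation 3, $OPT\ge0$ exactly when the Subset Sum instance has a solution. □

To identify the exponent we need a reduction that uses every digit efficiently. SETH states that for each $\eta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$ (Impagliazzo & Paturi, 2001). In particular, it excludes time $2^{(1-\eta)\nu}\operatorname{poly}(M)$ for CNF formulas of size $M\ge\nu$.

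We give the reduction for *layered circuits*. Such a circuit has its output gate in layer 0 and literals in layer $H$. Each node in a layer $t<H$ is an AND or an OR of one or more nodes in layer $t+1$. A CNF formula has $H=2$. Any Boolean circuit can be put in this form with fan-in at most two and a polynomial increase in size.

**Lemma 2** *Fix $k,L\ge1$. Given a layered circuit of size $M$ on $\nu\le M$ variables, let $b=2^{\lceil\nu/(kL)\rceil}$ and $B=3b$. In time $b\operatorname{poly}(M)$ one can construct a two-agent problem with $k$ constraints, all with $c_l=2k$, and with horizons $L+1$ and $L+H$, such that:*

1. *$OPT=0$ if the circuit is satisfiable, and $OPT<0$ otherwise;*
2. *$OPT\le-B^{-2L}/(kM)$ if the circuit is an unsatisfiable CNF formula.*

**Proof.** A *full chain* has $L$ levels, each with digit set $\{3a+1:0\le a<b\}$. The digit $3a+1$ represents the $\log_2b$ bits of $a$. Thus $k$ aligned full chains represent at least $\nu$ bits. Assign a different bit position to each variable.

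Agent 1 has $k$ full chains. Its first step takes it to the start of chain $l$, with $l$ uniformly random. The event $E_l^1$ is the event of that chain.

Agent 2 has a chain $(z,l)$ for each literal $z$ and each $1\le l\le k$. This is a full chain unless the variable of $z$ is stored in chain $l$. In that case we delete, at the level where it is stored, every digit that makes $z$ false.

Agent 2 starts at the output gate. At an AND gate it moves to a uniformly random input, and at an OR gate it chooses an input. A transition that reaches the literal $z$ places it at the start of chain $(z,l)$, with $l$ uniformly random. The event $E_l^2$ is the union of the events of the chains $(z,l)$ over all $z$. Every event is proper, and there are no local rewards outside the chains.

Fix a joint policy, and let $P(z)$ be the probability that agent 2 reaches $z$. Write $m_l,\Delta_l$ and $m_{z,l},\Delta_{z,l}$ for the event probabilities and slacks of the chains. Then $p_{1l}=m_l/k$ and $p_{2l}=\sum_zP(z)m_{z,l}/k$. Since $c_l=2k$, Equation 3 yields

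$$GV=-\frac1k\sum_{l=1}^k\sum_zP(z)\Bigl[\Delta_l+\Delta_{z,l}+(m_l-m_{z,l})^2\Bigr]. \tag{4}$$

By Lemma 1 and the uniqueness of base-$B$ expansions, a bracket is zero if both of its chains are aligned and use the same digits. Otherwise it is at least $B^{-2L}$. In particular, $GV\le0$.

Suppose the circuit has a satisfying assignment. Agent 1 writes it into its chains. Agent 2 chooses a true input at each true OR gate, so it reaches only true literals. In the chains of those literals it can copy the digits of agent 1, since none of them has been deleted. Hence $GV=0$.

Conversely, suppose $GV=0$. Then the chains of agent 1 are aligned and define an assignment. Each literal $z$ with $P(z)>0$ is true under this assignment, because its chains use the same digits. Working back through the layers, every gate reached with positive probability is true. This includes the output gate.

Finally, for a CNF formula every positive $P(z)$ is at least $1/M$. The second claim now follows from Equation 4. □

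These chains have few states and many actions. The next lemma exchanges the two without lengthening the horizon.

**Lemma 3** *In the problem of Lemma 2, each chain state can be replaced by at most $b$ states with at most two actions each, without changing the horizons or $OPT$. The new problem can be constructed in time $b^2\operatorname{poly}(M)$.*

**Proof.** Consider a chain state with $h\ge3$ actions. Let their probabilities be $\alpha_1<\dots<\alpha_h$ and their rewards $r_1,\dots,r_h$. In any augmented MDP, let $U_0$ and $U_1$ be the optimal values of the two successors, including any reward for entering them. Action $u$ has value

$$f_u=U_0+\alpha_u(U_1-U_0)+r_u.$$

This is a concave function of $\alpha_u$, so the increments $f_{u+1}-f_u$ are first nonnegative and then nonpositive. Put $\theta_u=(\alpha_{u+1}-\alpha_u)/(\alpha_h-\alpha_1)$ for $u<h$. These weights are positive and sum to one, and

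$$\max_uf_u=f_1+\sum_{u<h}\max\{0,f_{u+1}-f_u\}=\sum_{u<h}\theta_u\max\Bigl\{f_1,\;f_1+\frac{f_{u+1}-f_u}{\theta_u}\Bigr\}.$$

The second entry in the last maximum is the value of an action with probability $\alpha_h$ and reward $r_1+(r_{u+1}-r_u)/\theta_u$. For each $u<h$, create a state that offers this action and the original action 1. Divide every transition into the old state among the new states in the proportions $\theta_u$. No chain state is an agent's initial state, so this adds no time step.

By backward induction, the optimal value of every augmented MDP is unchanged. The best global value against any fixed policy of the other agent is therefore unchanged, and so is $OPT$. Apply the replacement to the two agents in turn. Each action now has $b\operatorname{poly}(M)$ successors at most, which gives the time bound. □

**Theorem 2** *Fix $k$ and $T$ with $k(T-1)\ge3$, and fix $0<\delta<1$. Consider two-agent problems with $k$ constraints in which agent 1 has horizon $T$.*

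*(a) If the problems in which agent 2 has horizon $T+1$ can be decided in time $O(N^{k(T-1)-\delta})$, then SETH is false.*

*(b) Let $W$ bound both widths. Suppose the problems with at most two actions per state can be decided in time $W^{k(T-1)-\delta}$ times a polynomial in the horizon of agent 2 and the length of the longest number. Then satisfiability of arbitrary Boolean circuits of size $M$ on $\nu$ variables can be decided in time $2^{(1-\eta)\nu}\operatorname{poly}(M)$ for some $\eta>0$. In particular, SETH is false.*

**Proof.** Put $L=T-1$, and note that $b\le2\cdot2^{\nu/(kL)}$.

For (a), apply Lemma 2 to a CNF formula. The horizons are $T$ and $T+1$, and $N\le b\operatorname{poly}(M)$. The assumed algorithm decides satisfiability in time

$$b^{kL-\delta}\operatorname{poly}(M)\le2^{(1-\delta/(kL))\nu}\operatorname{poly}(M).$$

For (b), apply Lemmas 2 and 3 to a layered circuit of fan-in at most two. Then $W\le b\operatorname{poly}(M)$, while the second horizon and the lengths of all numbers are polynomial in $M$. We obtain the same running time.

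In both cases the construction takes at most $b^2\operatorname{poly}(M)\le2^{2\nu/3}\operatorname{poly}(M)$ time, which is within this bound. □

The joint rewards in these reductions are positive, but the results hold for penalties too. Redefine agent 1's event as ending in state $(0,0)$ of the same chain, negate $c_l$, and pay agent 2 an extra 2 for its own event. The global value is unchanged.

### 2.4 Example

Apply Theorem 1 to the weights $2,7$ and the target $7$. Agent 1 has digit sets $\{1,4.02\}$ and $\{1,4.7\}$. Agent 2 has $\{1,4\}$ and $\{1.7,4.7\}$. When both are aligned and select the same subset, we obtain the following values.

| Subset | $m$ | $m'$ | $10^6\,GV$ |
|---|---|---|---|
| $\emptyset$ | 0.110 | 0.117 | $-49$ |
| $\{2\}$ | 0.412 | 0.417 | $-25$ |
| $\{7\}$ | 0.147 | 0.147 | $0$ |
| $\{2,7\}$ | 0.449 | 0.447 | $-4$ |

The first two decimal places make the agents agree on a subset, and the third compares its sum with the target. Every row is a Nash equilibrium, because a unilateral change gives value at most $-10^{-4}$. Only the third row is optimal.

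## 3. Backward Coverage Algorithm

The algorithm keeps the plan of Becker et al. (2004): list candidate policies for one agent, then let the other respond. It builds the list by backward induction, without intersecting the value functions of complete policies. It has three parts:

1. Associate a canonical optimal policy with each augmented MDP.
2. List the canonical policies of agent 1 by depth-first search.
3. Pair each with a best response and retain the best pair.

### 3.1 Canonical Policies

Order the actions of each state. The *canonical policy* for $\lambda$ is obtained by backward induction in the augmented MDP, always taking the first maximizing action.

Once the decisions in all later layers are fixed, the value of action $a$ in state $s$ is an affine function $Q_{s,a}(\lambda)$. The next lemma bounds the number of ways to fill in one more layer. Bounds of this order are known for maxout networks (Montúfar et al., 2022). We include a short proof that also accounts for ties.

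**Lemma 4** *Suppose affine functions $Q_{s,a}$ on $\mathbb R^d$ are given for at most $W$ state-action pairs. Let $r_\lambda$ assign to each state its first maximizing action at $\lambda$. There are at most $(1+W)^d$ distinct rules $r_\lambda$.*

**Proof.** Choose one witness $\lambda$ for each rule that occurs. Let $\eta>0$ be smaller than every positive difference between two of the functions at these finitely many witnesses. Define the polyhedra

$$C_{s,a}=\{\lambda:\ Q_{s,a}\ge Q_{s,a'}+\eta\text{ for }a'<a,\quad Q_{s,a}\ge Q_{s,a'}\text{ for }a'>a\}.$$

For a rule $r$ that occurs, $\bigcap_sC_{s,r(s)}$ is nonempty, and $r_\lambda=r$ throughout it. Let $\lambda^*$ be its point nearest the origin.

By the Karush–Kuhn–Tucker conditions, $\lambda^*$ is a nonnegative combination of the inward normals of inequalities that are tight at $\lambda^*$. By Carathéodory's theorem for cones, at most $d$ of these inequalities are needed. They come from at most $d$ of the polyhedra $C_{s,r(s)}$, and $\lambda^*$ is also the point nearest the origin in the intersection of those polyhedra.

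Thus a set of at most $d$ state-action pairs determines $\lambda^*$, which in turn determines $r$. There are at most $(1+W)^d$ such sets. □

### 3.2 Listing the Canonical Policies

The search starts with the empty policy and the region $R=\mathbb R^d$, where $d$ is the number of parameters.

```
function LIST(π, R)
    if π assigns an action to every non-final state
        output π and return
    s ← the first unassigned state in the latest incomplete layer
    compute Q(s,a) for each action a, using π in later layers
    for each action a at s
        R' ← R ∩ {λ : a is the first maximizer of Q(s,·) at λ}
        if R' is nonempty then LIST(π ∪ {s → a}, R')
```

**Lemma 5** *An agent of width $W$ and horizon $T$ has at most $W(1+W)^{d(T-1)}$ canonical policies over $\lambda\in\mathbb R^d$. LIST outputs them all, using polynomial time per policy and polynomial space.*

**Proof.** Given the decisions in later layers, Lemma 4 allows at most $(1+W)^d$ rules in each of the layers $T-1,\dots,1$. The initial state allows at most $W$ choices. This proves the count.

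By induction, $R$ is exactly the set of vectors whose canonical policy extends $\pi$. Indeed, for $\lambda\in R$ the later decisions are optimal, so the functions $Q_{s,a}$ give the optimal action values. It follows that the leaves are the canonical policies and that every call leads to a leaf.

Each region is described by polynomially many strict and weak linear inequalities. Their coefficients come from evaluating fixed policies in a layered MDP, so they have polynomial length. Nonemptiness can be tested by a linear program that maximizes a common margin, capped at 1, in the strict inequalities. The depth of the search and the work per call are polynomial. □

### 3.3 Selecting the Optimal Joint Policy

**Theorem 3** *Consider a two-agent problem with $k$ constraints in which agent 1 has width $W$ and horizon $T$. An optimal joint policy can be found in time $(1+W)^{k(T-1)}N^{O(1)}$ and polynomial space. The constant in $O(1)$ is absolute.*

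**Proof.** Run LIST for agent 1 with $d=k$. Compute a best response to each output, and keep the pair of greatest global value. Lemma 5 gives the time and space bounds.

Let $(\pi_1^*,\pi_2^*)$ be optimal, and set $\lambda_l=c_lp_{2l}(\pi_2^*)$. The canonical policy for $\lambda$ is a best response to $\pi_2^*$, so it also belongs to an optimal pair. LIST outputs this policy, and the best response to it attains $OPT$. □

### 3.4 Running Time

Since $1+W\le N$, Theorems 2 and 3 place the best exponent of $N$ between $k(T-1)$ and $k(T-1)+O(1)$ under SETH, whenever $k(T-1)\ge3$.

For methods that construct a coverage set, there is also an unconditional lower bound. Agent 1 in Lemma 2 has width at most $W=2kb$. Choose any digits for its $k$ chains, let $\mu_l$ be the number written in chain $l$, and set $\lambda_l=2\mu_l$. The augmented value is

$$\frac1k\sum_l\bigl(\mu_l^2-\Delta_l-(m_l-\mu_l)^2\bigr),$$

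which is maximized only by writing those digits. The coverage set therefore has at least $(W/2k)^{k(T-1)}$ members. On these problems, the bound $|OCS|^{k+1}$ of Becker et al. has exponent $k(k+1)(T-1)$.

Finally, suppose agent 1 has only one state per layer. All its actions at a state then have the same continuation, so Lemma 4 applies to all layers at once. There are at most $N^k$ canonical policies, and the algorithm is polynomial for fixed $k$. Problems with one agent, no constraint or one action per state are also easy. Hence none of the four numbers in Theorem 1 can be lowered unless P = NP.

### 3.5 Extension to $n$ Agents

With more agents, we fix policies one at a time. A constraint stops contributing a parameter once only one of its agents remains.

**Theorem 4** *Let $W$ and $T$ bound the widths and horizons of all agents, and put $\kappa=\sum_l(|G_l|-1)$. An optimal joint policy can be found in time $(1+W)^{\kappa T}N^{O(1)}$ and polynomial space. If every constraint involves two agents, then $\kappa=k$.*

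**Proof.** Suppose $\pi_1,\dots,\pi_{i-1}$ have been fixed. Each constraint with $\max G_l=i$ now has a known coefficient, which we add to the local rewards of agent $i$. Run LIST with one parameter for each of its $d_i$ remaining constraints, and recurse on every output. At the leaves, keep the best joint policy.

If the fixed policies extend to an optimal joint policy, the list contains a best response to the other members of that joint policy. Some branch therefore remains extendible to an optimum, and by induction some leaf is optimal.

By Lemma 5, agent $i$ contributes at most $(1+W)^{d_iT}$ branches when $d_i\ge1$. It contributes one when $d_i=0$. Finally, $\sum_id_i=\kappa$, and all coefficients have polynomial length because they come from evaluating deterministic policies. □

## 4. Approximation

Let $C=\sum_l|c_l|$. For $0<\varepsilon<1$, call a joint policy *$\varepsilon$-optimal* if its global value is at least $OPT-\varepsilon C$. Part (a) below specializes the method of Vavasis (1992). Part (b) shows that the structure of an MDP does not permit a better exponent under SETH.

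**Theorem 5** *(a) For any number of agents and $k$ constraints involving two agents each, an $\varepsilon$-optimal joint policy can be found in time*

$$\bigl\lceil1/(2\sqrt\varepsilon)\bigr\rceil^k\operatorname{poly}(N,\log(1/\varepsilon)).$$

*(b) Assume SETH, and fix $k\ge1$, $0<\delta<1$ and $\gamma>0$. No algorithm finds $\varepsilon$-optimal joint policies for all two-agent problems with $k$ constraints in time $O(\varepsilon^{-(k-\delta)/2}N^\gamma)$.*

**Proof.** (a) Represent each agent by its state-action occupancy measure. These measures form a polytope with an explicit linear description, on which $V_i$ and $p_{il}$ are linear (Puterman, 1994). Discard constraints with $c_l=0$. For any other constraint, let $p$ and $q$ be its event probabilities and let $\tau$ be the sign of $c_l$. Then

$$c_lpq=\frac{|c_l|}{4}\bigl[z_l^2-(p-\tau q)^2\bigr],\qquad z_l=p+\tau q.$$

The variable $z_l$ lies in an interval of length 2. Divide that interval into $J=\lceil1/(2\sqrt\varepsilon)\rceil$ equal parts. For each choice of one midpoint $x_l$ per constraint, replace $z_l^2$ by

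$$2x_lz_l-x_l^2=z_l^2-(z_l-x_l)^2.$$

This gives at most $J^k$ concave quadratic maximization problems over a polytope. Each can be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980).

Every modified objective is a lower bound on $GV$. For the midpoints nearest an optimal solution, the difference at that solution is at most $C/(4J^2)\le\varepsilon C$. The best solution found therefore has global value at least $OPT-\varepsilon C$. Replacing each agent's measure in turn by a deterministic best response does not lower this value.

(b) We may increase $\gamma$ so that constructing a problem and evaluating a joint policy take time $O(N^\gamma)$. Fix $L\ge2\gamma/\delta$, apply Lemma 2 to a CNF formula, and set

$$\varepsilon=\frac{B^{-2L}}{4k^3M}.$$

Since $C=2k^2$, the permitted error is half the gap in Lemma 2. The value of an $\varepsilon$-optimal joint policy therefore decides satisfiability.

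For fixed $k$ and $L$, we have $\varepsilon^{-1/2}\le2^{\nu/k}\operatorname{poly}(M)$ and $N\le2^{\nu/(kL)}\operatorname{poly}(M)$. The total running time is at most

$$2^{(1-\delta/k+\gamma/(kL))\nu}\operatorname{poly}(M)\le2^{(1-\delta/(2k))\nu}\operatorname{poly}(M),$$

contradicting SETH. □

## 5. Conclusion

A single joint reward makes planning NP-complete for two agents with two states per step. Each constraint can force the agents to agree on one digit per time step, and the backward coverage algorithm shows that this accounts for the worst-case cost. For two agents under SETH, the exponent of the input length is $k(T-1)$ up to an absolute additive constant, provided $k(T-1)\ge3$. The exponent of $1/\varepsilon$ is exactly $k/2$.

Some questions remain. The lower bound of Theorem 2(a) gives the second agent one extra step, so for a common horizon $T$ our bounds on the exponent are $k(T-2)$ and $k(T-1)+O(1)$. For three or more agents, we have not determined how the exponent depends on the particular pattern of constraints. Our bounds also concern the worst case only, and the original coverage set algorithm may be faster when the coverage set is small.
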